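# Steepest Descent with a Constant Step for Variational Inequalities over Common Zeros of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid steepest-descent method solves a variational inequality for an $\eta$-strongly monotone, $L$-Lipschitz operator over the nonempty set of common zeros of finitely many maximal monotone operators. Its steps must in general tend to zero. We ask whether the exact solution can be reached with coefficients that do not change with time. For $L>\eta$, we prove that no method with fixed real coefficients and finitely many stored vectors can do this, already for affine problems in $\mathbb R^4$. We then correct the constant-step method by a sum of all past residuals, with weights of order $j^{s-1}$ in their age $j$. With step $\eta/L^2$, this explicit method converges strongly in every real Hilbert space if $0<s<\frac2\pi\arcsin\frac\eta L$. For every larger $s<1$, it diverges on some linear problem in the plane. An example is solved in closed form.

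**Keywords:** Common zeros, variational inequalities, hybrid steepest descent, constant step, fractional differences.

## 1. Introduction

Let $H$ be a real Hilbert space and let $A_1,\dots,A_N$ be maximal monotone operators on $H$, with resolvents $J_\beta^{A_i}=(I+\beta A_i)^{-1}$, $\beta>0$. Throughout, we assume that
$$C=\bigcap_{i=1}^N \operatorname{Zer}(A_i)\ne\emptyset .$$
Let $F:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitz, where $0<\eta\le L$. There is exactly one $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{VIP}$$

Rockafellar's proximal point algorithm [1] finds a zero of one operator with a fixed parameter, but it may converge only weakly [2], and it takes no account of $F$. Building on Yamada's method [3], Ngoc [4] studied the iteration
$$z_k^0=x_k,\qquad z_k^i=(1-\gamma_k^i)z_k^{i-1}+\gamma_k^iJ^{A_i}_{\beta_k^i}z_k^{i-1},\qquad x_{k+1}=(I-\alpha_k\mu F)z_k^N, \tag{1}$$
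where $0<\mu<2\eta/L^2$. It converges strongly to $x^*$ when the $\beta_k^i$ stay away from $0$, the $\gamma_k^i$ stay in a compact subset of $(0,1)$, and

(C1) $\ \alpha_k\in(0,1)$, $\ \alpha_k\to0$, $\ \sum_k\alpha_k=\infty$.

The second experiment in [4] lies outside this theorem, because its steps tend to $(\ln2)/200$. The reported errors settle at $0.0032$, and some such floor is unavoidable. Indeed, if $x_k\to x^*$ in (1), then $z_k^N\to x^*$, and hence $\alpha_kFx^*\to0$. This leads to our question: *can the same evaluations of $F$ and of the resolvents be combined, with coefficients independent of time, so that the iterates converge to $x^*$ itself?*

Vanishing weights have accompanied anchored methods from Halpern [5] to recent work [6]. We know of two ways to avoid them. Methods of Haugazeau type [7, 8] treat $F=I-\bar u$ with coefficients computed from inner products of the iterates. Slavakis and Yamada [9] obtained a constant-step hybrid steepest-descent method for convex minimization under affine constraints. Neither covers (VIP) in general.

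In the present paper we answer the question in both directions. When $L>\eta$, finite memory is not enough (Theorem 3). A memory that fades like a power is enough, for arbitrary nonlinear data (Theorem 1), and we determine the critical exponent (Theorem 2).

The memory weights are those of discrete fractional calculus [10]. For $F=I-\bar u$ and $\mu=1$, our method is a discrete Volterra equation of the type $y+h*Ay\ni\bar u$. The asymptotic behaviour of such equations was studied in [11–13], and we claim no novelty for that special case. For general $F$, the equation contains two nonlinear monotone operators, neither of which need be a gradient, and convergence can fail. Our proof uses a symmetric multiplier of the kind introduced by Zames and Falb [14]. The description of algorithms as linear systems follows [15], and an earlier impossibility theorem, for splitting methods, is due to Ryu [16].

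Section 2 collects the lemmas. Section 3 contains the algorithm and the three theorems. Section 4 gives an example.

## 2. Preliminaries

**Lemma 1.** *If $0<\mu<2\eta/L^2$, then $f=I-\mu F$ is $\rho$-Lipschitz, where $\rho=\sqrt{1-\mu(2\eta-\mu L^2)}<1$.*

(see [3])

**Lemma 2.** *Fix $\beta^i>0$ and $\gamma^i\in(0,1]$. Put $S_i=(1-\gamma^i)I+\gamma^iJ_{\beta^i}^{A_i}$ and $T=\frac12(I+S_N\cdots S_1)$. Then $\operatorname{Fix}(T)=C$ and*
$$\langle (x-Tx)-(x'-Tx'),\,Tx-Tx'\rangle\ge0\quad\text{for all }x,x'\in H. \tag{2}$$
*If $x_k-Tx_k\to0$, then every weak cluster point of $\{x_k\}$ belongs to $C$.*

(see [17], Chapters 4 and 23)

Fix $s\in(0,1)$ and put $\kappa=\cos(\pi s/2)$. For $|\zeta|<1$, write
$$(1-\zeta)^{-s}=\sum_{j\ge0}h_j\zeta^j,\qquad (1-\zeta)^s=1-\sum_{j\ge1}p_j\zeta^j,\qquad (1-\zeta)^{s-1}=\sum_{j\ge0}a_j\zeta^j .$$
All of $h_j,p_j,a_j$ are positive, $\sum_jp_j=1$, and $a_k=\sum_{j>k}p_j$. Also $h_0=1$ and
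$$h_j=\frac{s(s+1)\cdots(s+j-1)}{j!}\sim \frac{j^{s-1}}{\Gamma(s)} .$$

Sequences $w=\{w_k\}_{k\ge0}$ in $H$ are extended by zero to $k<0$. Their generating functions $\hat w(\zeta)=\sum_kw_k\zeta^k$ take values in the complexification of $H$. Define
$$(\sigma w)_k=w_{k-1},\qquad \nabla w=w-\sigma w,\qquad (Dw)_k=\sum_{j\ge1}p_j(w_k-w_{k-j}).$$
Thus $D$ multiplies $\hat w$ by $(1-\zeta)^s$, and it inverts convolution with $h$. For $r\in(0,1)$, put
$$M=\frac1{1-r^2},\qquad \langle w,w'\rangle_r=\sum_{k\ge0}r^{2k}\langle w_k,w_k'\rangle,\qquad E_r(w)=\langle Dw,w\rangle_r .$$
We write $\|\cdot\|_r$ for the associated norm and $\oint$ for the mean value over the circle $\zeta=re^{it}$.

**Lemma 3.** *For sequences $w,w'$ of at most polynomial growth:*

(i) $\displaystyle 2E_r(w)=M^{-s}\|w\|_r^2+\sum_{k\ge0}r^{2k}\sum_{j\ge1}p_j\|w_k-w_{k-j}\|^2$;

(ii) $E_r^{1/2}$ *is a norm, $E_r(\sigma w)=r^2E_r(w)$, and* $\kappa\,|\langle Dw,w'\rangle_r|\le E_r(w)^{1/2}E_r(w')^{1/2}$.

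*Proof.* Part (i) is the discrete form of a standard identity for Volterra operators. Multiply
$$2\langle w_k-w_{k-j},w_k\rangle=\|w_k\|^2-\|w_{k-j}\|^2+\|w_k-w_{k-j}\|^2$$
by $p_jr^{2k}$, sum, and use $1-\sum_jp_jr^{2j}=M^{-s}$.

By Parseval's identity, $E_r(w)=\oint\operatorname{Re}(1-\zeta)^s\,\|\hat w\|^2$. Since $|\arg(1-\zeta)|<\pi/2$, we have
$$\operatorname{Re}(1-\zeta)^s\ge\kappa|1-\zeta|^s. \tag{3}$$
Part (ii) follows from these two facts and the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *Let $r\in[\frac12,1)$, and let $\Lambda_j$, $j\in\mathbb Z$, be the Fourier coefficients of $t\mapsto|1-re^{it}|^{2-s}$. Put $\chi_k=kr^k$ for $k\ge0$ and $\chi_k=0$ for $k<0$. Then $\Lambda$ is summable, $\Lambda_j=\Lambda_{-j}\le0$ for $j\ne0$, and*
$$|\chi_k(\Lambda*\chi)_k|\le KM^sr^k\quad(k\ge0),$$
*where $K$ depends only on $s$.*

*Proof.* The function equals
$$(1+r^2)^{1-s/2}\Big(1-\frac{2r}{1+r^2}\cos t\Big)^{1-s/2}.$$
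In its binomial expansion, every positive power of $\cos t$ has a negative coefficient. These powers have nonnegative Fourier coefficients, which gives the assertions about $\Lambda$.

The number $(\Lambda*\chi)_k$ is the $k$th Fourier coefficient of $\psi(t)=|1-\zeta|^{2-s}\zeta(1-\zeta)^{-2}$, where $\zeta=re^{it}$. Logarithmic differentiation gives $|\psi'(t)|\le6|1-\zeta|^{-1-s}$. Moreover, $|1-\zeta|^2\ge(1-r)^2+2t^2/\pi^2$ for $|t|\le\pi$. Integration by parts therefore yields
$$k\,|(\Lambda*\chi)_k|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\psi'(t)|\,dt\le K'(1-r)^{-s}\le KM^s. \qquad ∎$$

The last lemma is a version of a known local property of stable polynomials in two variables (compare [18]).

**Lemma 5.** *Let $Q(\omega,\lambda)$ be a complex polynomial with no zero in $\{|1-\omega|<1,\ \operatorname{Re}\lambda>0\}$. Suppose that*
$$Q(\omega,0)=q_0\omega^d+O(\omega^{d+1}),\qquad Q(0,\lambda)=q\lambda^\nu+O(\lambda^{\nu+1}),\qquad q_0q\ne0.$$
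*Then $q/q_0$ is real and positive.*

*Proof.* If $d=0$, then $q=q_0$. Otherwise, the theorems of Weierstrass and Puiseux [19] give, near the origin,
$$Q(\omega,\lambda)=G(\omega,\lambda)\prod_{j=1}^d(\omega-\omega_j(\lambda)).$$
Here $G$ is holomorphic, $G(0,0)=q_0$, and each $\omega_j$ is a convergent power series in a root of $\lambda$, without constant term. No $\omega_j$ vanishes identically, since $q\ne0$. Hence there are $c_j\ne0$ and $\ell_j>0$ such that, for every $\theta\in\mathbb R$ and $\lambda=\delta e^{i\theta}$,
$$\omega_j=-c_j\delta^{\ell_j}e^{i\ell_j\theta}(1+o(1))\quad\text{as }\delta\downarrow0 .$$

If $\operatorname{Re}(c_je^{i\ell_j\theta})<0$, then $|1-\omega_j|<1$ for small $\delta$. The sets
$$\{\theta:\cos\theta>0\}\quad\text{and}\quad\{\theta:\operatorname{Re}(c_je^{i\ell_j\theta})<0\}$$
are therefore disjoint. The intervals and gaps of the first have length $\pi$, and those of the second have length $\pi/\ell_j$. Each interval of either set must fit in a gap of the other. Thus $\ell_j=1$, and then $c_j>0$. Taking $\omega=0$ and $\theta=0$, we obtain $\nu=d$ and $q/q_0=c_1\cdots c_d>0$. ∎

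## 3. Main Results

We keep the resolvent steps of (1), with fixed parameters, and add a memory term to the descent step.

**Algorithm 1.**

*Step 0.* Choose $\beta^i>0$, $\gamma^i\in(0,1]$, $\mu\in(0,2\eta/L^2)$ and $s\in(0,1)$.

*Step 1.* Take any $x_0\in H$ and set $k:=0$.

*Step 2.* With $T$ as in Lemma 2, compute $y_k=Tx_k$ and $v_k=x_k-y_k$.

*Step 3.* Compute
$$x_{k+1}=(I-\mu F)y_k-\sum_{j=0}^kh_{k+1-j}\,v_j .$$

*Step 4.* Increase $k$ by one and return to Step 2.

An iteration evaluates $F$ and each resolvent once. The weight of a residual depends only on its age. Note that $h_j\to0$ and $\sum_jh_j=\infty$, so condition (C1) has moved from the steps to the memory.

Put $u_0=x_0$ and $u_k=f(y_{k-1})$ for $k\ge1$, where $f=I-\mu F$. Steps 2 and 3 say that
$$u-y=h*v,\qquad\text{or equivalently}\qquad v=D(u-y). \tag{4}$$

**Theorem 1.** *Let $H$, $A_i$ and $F$ be as in Section 1, with $C\ne\emptyset$. Assume that*

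(C2) $\ \cos(\pi s/2)>\sqrt{1-\mu(2\eta-\mu L^2)}$.

*Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 converge strongly to the solution $x^*$ of (VIP). For $\mu=\eta/L^2$, condition (C2) reads*
$$s<s^*:=\frac2\pi\arcsin\frac\eta L .$$

*Proof.* The algorithm commutes with translations, so we may assume that $x^*=0$. Put $b=f(0)=-\mu F(0)$. By (VIP) and (2),
$$\langle b,x\rangle\le0\ \ (x\in C),\qquad \langle v_k,y_k\rangle\ge0,\qquad \langle v_k-v_l,y_k-y_l\rangle\ge0. \tag{5}$$
Condition (C2) says that $\rho<\kappa$. The letter $K$ denotes constants that may change from line to line but do not depend on $r,k,n$. We proceed in three steps.

*Step 1. We show that, for all $r\in(0,1)$,*
$$\|y\|_r^2\le KM,\qquad \sum_kr^{2k}\langle v_k,y_k\rangle\le KM^{1-s}. \tag{6}$$

Let $y^n$ equal $y$ on $\{0,\dots,n\}$ and vanish elsewhere. Put $g_k=f(y^n_k)-f(0)$ for $k\in\mathbb Z$. Lemmas 1 and 3(i) give
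$$E_r(g)\le\rho^2E_r(y^n).$$
Let $\mathbf 1=(1,1,\dots)$ and $\mathbf e=(1,0,0,\dots)$. On $\{0,\dots,n\}$ we have
$$u=b\mathbf 1+(x_0-b)\mathbf e+\sigma g .$$
Since $(Dw)_k$ involves only $w_0,\dots,w_k$, it follows from (4) that
$$\sum_{k\le n}r^{2k}\langle v_k,y_k\rangle=\langle D(b\mathbf 1),y^n\rangle_r+\langle D((x_0-b)\mathbf e+\sigma g),y^n\rangle_r-E_r(y^n).$$
We have $E_r((x_0-b)\mathbf e)=\|x_0-b\|^2$. By Lemma 3(ii), the middle term on the right is at most
$$\kappa^{-1}\|x_0-b\|E_r(y^n)^{1/2}+\rho\kappa^{-1}E_r(y^n).$$
Put $\varepsilon=1-\rho/\kappa>0$. Young's inequality gives
$$\sum_{k\le n}r^{2k}\langle v_k,y_k\rangle+\frac\varepsilon2E_r(y^n)\le K+\langle D(b\mathbf 1),y^n\rangle_r . \tag{7}$$

Now $D(b\mathbf 1)_k=a_kb$, so $E_r(b\mathbf 1)=M^{1-s}\|b\|^2$. By Lemma 3(ii), the last term in (7) is at most $KM^{(1-s)/2}E_r(y^n)^{1/2}$. Both terms on the left of (7) are nonnegative, and hence both are at most $KM^{1-s}$. Using Lemma 3(i) and letting $n\to\infty$, we obtain (6).

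Taking $M=k+2$ in (6) gives $\|y_k\|^2\le K(k+2)$. Thus $y$, $u$ and $v$ grow at most polynomially, and all the series below converge absolutely. We also obtain $\|u\|_r^2\le KM$ and, from (7),
$$\frac\varepsilon4M^{-s}\|y\|_r^2\le K+\sum_kr^{2k}a_k\langle b,y_k\rangle . \tag{8}$$

*Step 2. We show that*
$$\|y_k-y_n\|^2\le K\,\frac{k-n}n\qquad(1\le n\le k\le2n). \tag{9}$$

Let $r\in[\frac12,1)$. Put $Y_k=ky_k$, $U_k=ku_k$, $V_k=kv_k$ and $X=\|\nabla Y\|_r$. With $\Lambda$ and $\chi$ from Lemma 4, we estimate from both sides the number
$$\Theta=\operatorname{Re}\oint|1-\zeta|^{2-s}\langle\hat V,\hat Y\rangle=\sum_{k,l\ge0}\Lambda_{k-l}\chi_k\chi_l\langle v_k,y_l\rangle .$$

By the symmetry of $\Lambda$,
$$\Theta=\sum_k\chi_k(\Lambda*\chi)_k\langle v_k,y_k\rangle+\frac12\sum_{k\ne l}(-\Lambda_{k-l})\chi_k\chi_l\langle v_k-v_l,y_k-y_l\rangle .$$
The second sum is nonnegative by (5) and Lemma 4. For the first, use (5), Lemma 4, and (6) with $\sqrt r$ in place of $r$. This gives
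$$\Theta\ge-KM^s\sum_kr^k\langle v_k,y_k\rangle\ge-KM. \tag{10}$$

For the upper bound, apply $\zeta\,d/d\zeta$ to the identity $\hat v=(1-\zeta)^s(\hat u-\hat y)$. We get
$$\hat V=(1-\zeta)^s(\hat U-\hat Y)-s\zeta(1-\zeta)^{s-1}(\hat u-\hat y).$$
Since $X^2=\oint|1-\zeta|^2\|\hat Y\|^2$, inequality (3) and the Cauchy–Schwarz inequality yield
$$\Theta\le-\kappa X^2+\|\nabla U\|_rX+s\|u-y\|_rX. \tag{11}$$

Next, for $k\ge1$,
$$(\nabla U)_k=(k-1)(u_k-u_{k-1})+u_k,\qquad k(y_k-y_{k-1})=(\nabla Y)_k-y_{k-1}. \tag{12}$$
For $k\ge2$ we also have $\|u_k-u_{k-1}\|\le\rho\|y_{k-1}-y_{k-2}\|$. Hence
$$\|\nabla U\|_r\le\rho X+\rho\|y\|_r+\|u\|_r\le\rho X+KM^{1/2}.$$
Combining this with (10) and (11), we arrive at
$$(\kappa-\rho)X^2\le KM^{1/2}X+KM .$$
Therefore $X^2\le KM$, and (12) gives
$$\sum_kr^{2k}k^2\|y_k-y_{k-1}\|^2\le KM.$$
Choose $M=2n$. Then $r^{2k}\ge\frac14$ for $k\le2n$, so
$$\sum_{k=n+1}^{2n}\|y_k-y_{k-1}\|^2\le \frac Kn .$$
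The Cauchy–Schwarz inequality now gives (9).

*Step 3. We show that $x_k\to0$ and $y_k\to0$.*

Let $0<\delta\le1$, and average the inequality $\|y_n\|^2\le2\|y_k-y_n\|^2+2\|y_k\|^2$ over $n\le k\le(1+\delta)n$. By (9),
$$\|y_n\|^2\le K\delta+\frac2{\delta n}\sum_{k\le2n}\|y_k\|^2\le K\delta+\frac{16}{\delta}\cdot\frac{\|y\|_r^2}{M},\qquad M=2n. \tag{13}$$
With $\delta=1$, this and (6) show that $y$ is bounded. By (9), $y_{n+1}-y_n\to0$. Thus $w=u-y$ is bounded and $w_{k+1}-w_k\to0$. Dominated convergence gives
$$v_k=\sum_{j\ge1}p_j(w_k-w_{k-j})\to0 .$$
By Lemma 2, all weak cluster points of $\{x_k\}$, and hence of $\{y_k\}$, lie in $C$. It follows from (5) that $\limsup_k\langle b,y_k\rangle\le0$.

The numbers $M^{s-1}r^{2k}a_k$, $k\ge0$, have sum $1$, and each tends to zero as $r\uparrow1$. Multiplying (8) by $M^{s-1}$, we conclude that $\|y\|_r^2/M\to0$. Now (13) gives $\limsup_n\|y_n\|^2\le K\delta$ for every $\delta\in(0,1]$. Hence $y_n\to0$ and $x_n=y_n+v_n\to0$. ∎

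The proof uses only the properties of $T$ listed in Lemma 2. It therefore applies to Yamada's problem over the nonempty fixed point set of any nonexpansive map $S:H\to H$, with $T=\frac12(I+S)$.

The exponent $s^*$ cannot be increased by any choice of the other parameters in Step 0.

**Theorem 2.** *Let $L>\eta$ and $s^*<s<1$. For every $N$ and every choice of $\mu,\beta^i,\gamma^i$ in Step 0, there are linear data on $H=\mathbb R^2$, with $C=\{0\}$, and a starting point for which Algorithm 1 satisfies $\limsup_k\|x_k\|^{1/k}>1$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $Fx=\phi x$, where $\phi=Le^{i\vartheta}$ and $\vartheta=\arccos(\eta/L)$. Since $s>s^*$, there is $\theta\in(0,\pi/2)$ with $\pi/2<\vartheta+s\theta<\pi$. For small $\delta>0$, the point $\zeta_0=1-\delta e^{i\theta}$ lies in the open unit disc, and
$$\lambda:=-(1-\zeta_0)^s\big(1-\zeta_0(1-\mu\phi)\big)=-\mu L\delta^se^{i(\vartheta+s\theta)}(1+o(1)).$$
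Write $\beta=\beta^1$ and $\gamma=\gamma^1$. Fix $\delta$ so small that $\gamma\operatorname{Re}\lambda>(2-\gamma)|\lambda|^2$. Then the number
$$\frac{2\lambda}{\beta\,(\gamma-(2-\gamma)\lambda)}$$
has positive real part. Let $A_1$ be multiplication by this number, and let $A_i=0$ for $i>1$.

Substitution gives $T=(1+\lambda)^{-1}$, so $v_k=\lambda y_k$. For $x_0=1$, equation (4) becomes the identity of power series
$$\big(1-\zeta(1-\mu\phi)+\lambda(1-\zeta)^{-s}\big)\,\hat y(\zeta)=1 .$$
The first factor vanishes at $\zeta_0$. Hence the radius of convergence of $\hat y$ is at most $|\zeta_0|<1$. Since $x_k=(1+\lambda)y_k$, the claim follows. ∎

We finally show that unbounded memory cannot be avoided. A *finite-memory method* stores $\xi_k\in H^m$ for a fixed $m$, and its output $x_k$ is the first stored vector. One fixed finite list of instructions computes $\xi_0$ from an initial guess. A second fixed finite list computes $\xi_{k+1}$ from $\xi_k$. Each instruction does one of the following:

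- it forms a linear combination of available vectors, with fixed real coefficients;
- it applies $F$ to an available vector;
- it applies $J_\beta^{A_i}$ to an available vector, with fixed $i$ and $\beta>0$.

The lists may depend on $N$, $\eta$ and $L$. This definition includes (1) with constant parameters, fixed momentum and multiplier terms, and every truncation of the memory in Algorithm 1.

**Theorem 3.** *Let $N\ge1$ and $0<\eta<L$. For every finite-memory method, there are linear maximal monotone operators $A_i$ on $\mathbb R^4$ and an affine, $\eta$-strongly monotone, $L$-Lipschitz operator $F$ with the following property. From the initial guess $0$, neither $\{x_k\}$ nor its Cesàro means converge to $x^*$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, and let $e_1=(1,0)$. Put $c=(\eta+L)/2$ and
$$\Omega=\{(\lambda,t)\in\mathbb C^2:\operatorname{Re}\lambda>0,\ |t|<(L-\eta)/4\}.$$
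For $(\lambda,t)\in\Omega$, take $A_i=0$ for $i>1$ and
$$A_1=\begin{pmatrix}0&0\\0&\lambda\end{pmatrix},\qquad Fx=(cI+tZ)x-e_1,\qquad Z=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$
Here $Z^2=0$ and $\|Z\|=2$, so $F$ has the required constants. Moreover, $C=\mathbb Ce_1$ and $x^*=e_1/(c+t)$.

Convergence of $\{x_k\}$ implies convergence of its Cesàro means. Suppose, for a contradiction, that these means converge to $x^*$ for every $(\lambda,t)\in\Omega$.

*Step 1. A rational function.* The method has the form $\xi_{k+1}=B\xi_k+\xi'$ on $\mathbb C^{2m}$. The entries of $B$, $\xi'$ and $\xi_0$ are polynomials in $t$ and in finitely many expressions $(1+\beta\lambda)^{-1}$. Let $x_{k,1}$ be the first coordinate of $x_k$, and put
$$R(\zeta,\lambda,t)=(1-\zeta)\sum_{k\ge0}x_{k,1}\zeta^k .$$
By Cramer's rule, $R$ is a quotient of polynomials with denominator
$$\Delta(\zeta,\lambda,t)=\Pi(\lambda)\det(I-\zeta B),$$
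where $\Pi$ is a product of factors $1+\beta\lambda$. Write $R=P/Q$ with $P,Q$ coprime in $\mathbb C[\zeta,\lambda,t]$. Then $Q$ divides $\Delta$. In particular, $Q(0,\lambda,t)\ne0$ on $\Omega$.

*Step 2. The restriction to $\lambda=0$.* For $\lambda=0$, every resolvent is the identity. Thus $B=\sum_jB_j\otimes(cI+tZ)^j$ with constant $m\times m$ matrices $B_j$. In a basis in which $Z$ is strictly triangular, we see that
$$\Delta(\zeta,0,t)=\det\Big(I-\zeta\sum_jc^jB_j\Big)^2 .$$
This is a nonzero polynomial in $\zeta$ alone, and so is its divisor $Q(\zeta,0,t)$. Hence
$$Q(1-\omega,0,t)=q_0\omega^d+O(\omega^{d+1}), \tag{14}$$
where $q_0\ne0$ does not depend on $t$.

*Step 3. The restriction to $\zeta=1$.* Cesàro convergence implies that the series for $R$ converges in $|\zeta|<1$ and that $R\to1/(c+t)$ as $\zeta\uparrow1$. Consequently,
$$Q(1,\lambda,t)=(c+t)P(1,\lambda,t)$$
on $\Omega$, and therefore identically. The left side is not the zero polynomial, since otherwise $1-\zeta$ would divide both $P$ and $Q$. Hence
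$$Q(1,\lambda,t)=q(t)\lambda^\nu+O(\lambda^{\nu+1}), \tag{15}$$
where $q$ is a nonzero polynomial with $q(-c)=0$.

*Step 4. The contradiction.* Since $P$ and $Q$ are coprime, some combination of them with polynomial coefficients is a nonzero polynomial $W(\lambda,t)$ independent of $\zeta$. Let $(\lambda,t)\in\Omega$ with $W(\lambda,t)\ne0$. Then $P(\cdot,\lambda,t)$ and $Q(\cdot,\lambda,t)$ have no common zero. As $P=RQ$ in $|\zeta|<1$, the polynomial $Q(\cdot,\lambda,t)$ has no zero there. Such pairs are dense in $\Omega$. By Hurwitz's theorem and Step 1, the same conclusion holds for all $(\lambda,t)\in\Omega$.

We can now apply Lemma 5 to $Q(1-\omega,\lambda,t)$, using (14) and (15). It shows that $q(t)/q_0>0$ whenever $|t|<(L-\eta)/4$ and $q(t)\ne0$. A polynomial that is real on an open subset of $\mathbb C$ is constant. This contradicts $q\not\equiv0$ and $q(-c)=0$. ∎

## 4. Numerical Results

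The values in this section are evaluated from closed formulas.

**Example 1.** We take the objective and the feasible set of the example in [4]. Thus $H=\mathbb R^5$, $C$ is the first coordinate axis, and
$$Fx=6(x-\bar u),\qquad \bar u=\big(1,-\tfrac13,0,-\tfrac16,-\tfrac56\big),\qquad x^*=(1,0,0,0,0).$$
To allow an exact calculation, let $N=1$, let $A_1$ be the normal cone operator of $C$, and let $\gamma^1=1$. Choose $\mu=1/6$ and $x_0=\bar u$.

For iteration (1) with a constant step $\alpha$, we have $x_k-x^*=\alpha(\bar u-x^*)$ for all $k\ge1$. When $\alpha=(\ln2)/200$, the error is $\alpha\sqrt{30}/6\approx0.00316$. This agrees with the floor reported in [4].

For Algorithm 1, we have $\rho=0$, so (C2) holds for every $s\in(0,1)$. The iterates are $x_k=x^*+\theta_k(\bar u-x^*)$, where
$$\theta_0=1,\qquad\theta_{k+1}=1-\frac12\sum_{j=0}^kh_{k+1-j}\theta_j .$$
For $s=\frac12$, this gives $\hat\theta(\zeta)=2\zeta^{-1}\big((1-\zeta)^{-1/2}-1\big)$. Therefore
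$$\|x_k-x^*\|=\frac{\sqrt{30}}{3}\,4^{-k-1}\binom{2k+2}{k+1}\sim\frac{\sqrt{30}}{3\sqrt{\pi k}} .$$

Table 1. The error $\|x_k-x^*\|$ in Example 1.

| $k$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Iteration (1), $\alpha=(\ln2)/200$ | $3.16\times10^{-3}$ | $3.16\times10^{-3}$ | $3.16\times10^{-3}$ | $3.16\times10^{-3}$ |
| Algorithm 1, $s=1/2$ | $1.02\times10^{-1}$ | $1.03\times10^{-2}$ | $1.03\times10^{-3}$ | $1.03\times10^{-4}$ |

**Remark 1.**

- Algorithm 1 is not proposed as a faster method. Its storage grows with $k$, and in this example it is slower than (1) with $\alpha_k=1/k$.
- Theorems 1 and 2 do not decide the endpoint $s=s^*$ when $L>\eta$.
- Theorem 3 uses operators $F$ that are not gradients. It makes no assertion about methods designed only for minimization, such as [9], or about coefficients computed from the iterates.

## 5. Conclusion

We have established the following for (VIP) with $C\ne\emptyset$.

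- With a power-law memory satisfying (C2), steepest descent with a constant step converges strongly to the exact solution in every real Hilbert space.
- The supremum of the exponents $s\in(0,1)$ for which Algorithm 1 can be guaranteed to converge is $\frac2\pi\arcsin(\eta/L)$.
- If $L>\eta$, no finite-memory method with fixed real coefficients solves all such problems, even in $\mathbb R^4$ with affine data.

## Reference

[1]. Rockafellar R.T., Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, vol. 14, pp. 877-898, 1976.

[2]. Güler O., On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, vol. 29, pp. 403-419, 1991.

[3]. Yamada I., The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, pp. 473-504, 2001.

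[4]. Vu Thi Ngoc, *A new approximation method for finding zeros of maximal monotone operators*, Hanoi University of Science and Technology.

[5]. Halpern B., Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, vol. 73, pp. 957-961, 1967.

[6]. Chen Z., A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905, 2026.

[7]. Solodov M.V., Svaiter B.F., Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.*, vol. 87, pp. 189-202, 2000.

[8]. Bauschke H.H., Combettes P.L., A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, vol. 26, pp. 248-264, 2001.

[9]. Slavakis K., Yamada I., Fejér-monotone hybrid steepest descent method for affinely constrained and composite convex minimization tasks, *Optimization*, vol. 67, pp. 1963-2001, 2018.

[10]. Lubich C., Discretized fractional calculus, *SIAM J. Math. Anal.*, vol. 17, pp. 704-719, 1986.

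[11]. Clément Ph., Nohel J.A., Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels, *SIAM J. Math. Anal.*, vol. 12, pp. 514-535, 1981.

[12]. Baillon J.-B., Clément Ph., Ergodic theorems for nonlinear Volterra equations in Hilbert space, *Nonlinear Anal.*, vol. 5, pp. 789-801, 1981.

[13]. Gripenberg G., Volterra integro-differential equations with accretive nonlinearity, *J. Differential Equations*, vol. 60, pp. 57-79, 1985.

[14]. Zames G., Falb P.L., Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, vol. 6, pp. 89-108, 1968.

[15]. Lessard L., Recht B., Packard A., Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, vol. 26, pp. 57-95, 2016.

[16]. Ryu E.K., Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, *Math. Program.*, vol. 182, pp. 233-273, 2020.

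[17]. Bauschke H.H., Combettes P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[18]. Knese G., Integrability and regularity of rational functions, *Proc. London Math. Soc.*, vol. 111, pp. 1261-1306, 2015.

[19]. Fischer G., *Plane Algebraic Curves*, American Mathematical Society, 2001, Chapters 6-7.
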